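# Large-scale charging scheduling for fleet batteries: a constant number of extra switchings per period suffices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A depot must charge a fleet of batteries by given deadlines under time-of-use prices. It has $N$ ports and a crew that can change at most $\gamma$ of them between two periods. Fotedar et al. (2025) introduced this problem and solved it by Lagrangian decomposition, without a worst-case guarantee. We show that the crew limit can be met up to an additive absolute constant. For every feasible instance, with arbitrary arrival and departure times, a deterministic polynomial-time algorithm charges every battery on time using $\gamma+O(1)$ switchings per period. The constant does not depend on the fleet, the horizon, the charging times or the number of demand windows. The schedule uses $O(\log^6 P)$ spare ports, where $P$ is the longest charging time. Its cost exceeds the optimum by at most the cost of running those ports. Unless $\mathcal P=\mathcal{NP}$, the constant cannot be zero, even with unlimited ports. In the original setting, where all batteries are present from the start, the same construction also gives a schedule with no spare port and no extra cost. That schedule needs $O(\log^7T)$ extra switchings per period on a horizon of $T$ periods, for any number of deadlines.

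## 1. Introduction

Shared e-scooters and e-bikes run on swappable batteries that are recharged in a central depot. Varying electricity prices make it attractive to pause and resume charging. However, every pause requires a worker to unplug one battery and perhaps plug in another. Fotedar et al. (2025) modelled this conflict as the *Discrete-Charging Scheduling Problem* (D-CSP). Its distinguishing constraint is a limit $\gamma$ on the number of ports switched after each period.

Without this limit, minimizing the electricity cost is a network flow problem. With it, their experiments show general solvers failing to find any schedule for 350 batteries. Their own method does much better, but it can certify quality only after a run, and they leave open how to handle many more periods. This raises a basic question: **how much additional crew capacity makes the problem tractable, and must that amount grow with the instance?** We prove that a constant amount is enough if a few spare ports are available.

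### 1.1. Literature Review

**Battery charging scheduling**

The problem without a crew limit goes back to Horn (1974). In the energy literature it appears as duration-differentiated service (Nayyar et al., 2014; Mo et al., 2019). Crew-like constraints have been studied for makespan minimization, through a common server (Cheng et al., 2017) and through a bound on job starts per period (Letsios et al., 2019). Recent charging models use column generation over battery paths and report gaps after solving (Cho et al., 2026). A recent preprint (arXiv:2612.15795) recombines columns at window boundaries to recover integer solutions. We know of no published approximation guarantee specific to the D-CSP.

**Rounding methods for large separable problems**

General methods convexify each battery's choices and then select one charging pattern per battery. Shapley–Folkman arguments lose an amount proportional to the number of coupling constraints, here $O(T)$ (Vujanic et al., 2016). The theorem of Beck and Fiala (1981) gives $O(P)$. The recent algorithm for the Komlós problem (Guo et al., 2026) improves this to $O(\sqrt P)$. Section 3.1 shows that selecting among the patterns of a given fractional solution cannot do better.

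We therefore build new patterns from pieces of different batteries' patterns. Several classical ideas enter the construction:

- Beck–Fiala rounding on dyadic boxes (Beck, 1981);
- the shift of a sorted list used in bin packing (Fernandez de la Vega and Lueker, 1981; Karmarkar and Karp, 1982);
- the Whitney decomposition of an interval;
- the polymatroid greedy algorithm (Edmonds, 1970).

Matching low-discrepancy samples in sorted order also resembles array quasi-Monte Carlo (L'Ecuyer et al., 2008).

### 1.2. Contributions

- We round any fractional schedule with $O(1)$ extra switchings per period, allowing individual time windows and time-varying resources (Theorem 3.1).
- For the D-CSP, we can instead keep the port limit and the optimal cost exactly. The switching excess is then polylogarithmic and independent of the number of demand windows (Theorem 3.2).
- We show that some excess is unavoidable unless $\mathcal P=\mathcal{NP}$ (Proposition 3.3).

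**Table 1.** Additive losses in each period.

| Method | Switchings | Ports | Windows |
|---|---|---|---|
| Shapley–Folkman | $O(T)$ | $O(T)$ | arbitrary |
| Vector balancing | $O(\sqrt P)$ | $O(\sqrt P)$ | arbitrary |
| Theorem 3.1 | $O(1)$ | $O(\log^6P)$ | arbitrary |
| Theorem 3.2 | $O(\log^7T)$ | $0$ | common start |

### 1.3. Outline

Section 2 defines the problem, and Section 3 gives the relaxation and the main theorems. Section 4 contains the construction common to both theorems. They are proved in Sections 5 and 6. Section 7 derives schedules that violate no constraint, and Section 8 discusses limitations.

## 2. Problem statement

The periods are $1,\dots,T$. *Boundary* $t\in\{0,\dots,T\}$ lies between periods $t$ and $t+1$. The interval $(a,b]=\{a+1,\dots,b\}$ has the boundaries $a$ and $b$ as its *ends*.

Battery $j$ has a window $W_j$, which is an interval of periods, and integer bounds $1\le p_j\le\bar p_j\le|W_j|$. A *pattern* for $j$ is a set $S\subseteq W_j$ with $p_j\le |S|\le \bar p_j$. Put $P:=\max_j\bar p_j\le T$. A set $S$ *starts* at boundary $t$ if $t\notin S$ and $t+1\in S$. It *stops* there if $t\in S$ and $t+1\notin S$.

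A *schedule* $Y=(Y_j)$ assigns one pattern to each battery. For any family of sets $Y$, let $n_t(Y)$ be the number containing period $t$. Let $u_t(Y)$ and $v_t(Y)$ be the numbers of starts and stops at boundary $t$.

A port is switched when its occupant changes, and this includes filling or emptying it. At least $\max\{u_t(Y),v_t(Y)\}$ ports must be switched at boundary $t$. This many suffice: leave continuing batteries in place, and put entering batteries into vacated ports first. Port indices can therefore be dropped.

**Problem Statement 1.** *Given prices $c_t\ge0$ and integer limits $N_t$ and $\gamma_t$, find a schedule minimizing $\sum_tc_tn_t(Y)$ subject to $n_t(Y)\le N_t$ for all periods and $u_t(Y),v_t(Y)\le\gamma_t$ for $1\le t<T$.*

In the D-CSP, the limits are constant and all windows begin in period 1. Moreover $p_j=\bar p_j$, except in the last demand window, which ends at $T$. The D-CSP also breaks ties by the total number of switchings.

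## 3. Mathematical model

A *plan* $\mu$ gives each battery a probability distribution over its patterns. We write $n_t,u_t,v_t$, without an argument, for the expected load, starts and stops under the plan. We use the relaxation

$$
\min_{\mu}\Big\{\sum_tc_tn_t\ \Big|\ n_t\le N_t\ \ (1\le t\le T),\quad u_t,v_t\le\gamma_t\ \ (1\le t<T)\Big\}.\tag{1}
$$

The patterns of a battery are paths in an acyclic network. Its states record the period, the charge received so far, and whether the battery is charging. For $B$ batteries, (1) is thus a linear program in $O(BTP)$ flow variables. Path decomposition gives an optimal plan with polynomial support.

**Theorem 3.1** (Constant switching excess). *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that turns any plan into a schedule $Y$ such that, for all $t$,*

$$
u_t(Y)\le u_t+C,\qquad v_t(Y)\le v_t+C,\qquad n_t(Y)\le n_t+\Delta,
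$$

*where $\Delta=O(\log^6(2P))$.*

**Theorem 3.2** (No spare ports and no extra cost). *Suppose that all windows begin in period 1, that $N_1\le\dots\le N_T$, and that $p_j=\bar p_j$ unless $W_j$ ends at $T$. A deterministic polynomial-time algorithm turns any plan with $n_t\le N_t$ for all $t$ into a schedule $Y$ with*

$$
n_t(Y)\le N_t\ \text{ for all }t,\qquad \sum_tc_tn_t(Y)\le\sum_tc_tn_t,
$$

*and with $u_t(Y)-u_t$ and $v_t(Y)-v_t$ at most $O(\log^7(2T))$ for $1\le t<T$.*

Applied to an optimal solution of (1), these theorems give the guarantees in the abstract. They hold for every plan and at every boundary. They therefore also control the total number of switchings when that is included in the objective.

### 3.1. Problem complexity and model structure

**Proposition 3.3** (Some excess is necessary). *With $\gamma=1$, deciding feasibility is $\mathcal{NP}$-complete (a) for the D-CSP with three demand windows, and (b) for Problem Statement 1 with unlimited ports.* (Proof in Appendix 1.)

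Two natural routes to Theorem 3.1 fail.

1. *Variable layering.* The Lagrangian dual of Fotedar et al. (2025) optimizes over the intersection of the convex hulls of their two subproblems (Guignard and Kim, 1987). Take $B=NT$ batteries, each needing one period by time $T$. Assign a share $1/B$ of every port in every period to every battery. This point lies in their flow polytope. It is also the average of $B$ switching-free solutions of their second subproblem, each giving all ports to one battery. That relaxation is thus feasible with $\gamma=0$, although every schedule needs $\gamma\ge N$.

2. *Selecting from the support.* Let $H$ be a Hadamard matrix of order $P$. Give battery $j\le P$ two equally likely patterns, indexed by $\epsilon_j=\pm1$. For each $i\le P$, the pattern uses period $4i-2$ if $\epsilon_jH_{ij}=1$, and period $4i$ otherwise. Since $\|H\epsilon\|_2^2=P^2$, every selection exceeds some $u_t$ by at least $\sqrt P/2$.

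## 4. Reassembling patterns from time blocks

On a given block of time, a battery can use any piece of a pattern that has the right amount of charging and the right states at both ends. We round the supply of such pieces separately on each block and then connect the blocks. The following form of the Beck–Fiala theorem is our rounding tool (cf. Doerr and Srivastav, 2003).

**Proposition 4.1** (Selection). *Let $a_1,\dots,a_m$ be random vectors with explicitly given finite rational distributions, and suppose that $\|a_i\|_1\le s$ always. In deterministic polynomial time one can choose an outcome $\hat a_i$ of each so that $\|\sum_i\hat a_i-\sum_i\mathbb E a_i\|_\infty\le2s$.* (Proof in Appendix 1.)

### 4.1. Blocks and types

Add unused periods so that $T\ge2$ is a power of two. A *block of level $h$* is an interval $I=(s,s+2^h]\subseteq(0,T]$ with $s$ divisible by $2^h$. It is the *parent* of its two halves.

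A block is *active* for battery $j$ if it is a single period of $W_j$, or if $h\ge1$ and

$$
(s-2^h,\ s+2^{h+1}]\subseteq W_j.\tag{2}
$$

The halves of an active block are active. The maximal active blocks partition $W_j$, and we call them the *roots* of $j$. The parent of a root violates (2), so a root of level $h$ lies in the first or last $4\cdot2^h$ periods of $W_j$. Hence there are at most eight roots on each level.

Each pattern $S$ receives a *colour* $\chi\in\{0,1\}$. In Section 5, $\chi=1$ if $|S|\le|W_j|/2$ and $\chi=0$ otherwise. In Section 6, $\chi=1$ always. Let $\sigma_t=\mathbf 1[t\in S]$, and call $t\in W_j$ *marked* if $\sigma_t=\chi$. Under either convention, at most $P$ periods are marked.

We describe a pattern on an active block $I$ as follows.

- The *label* of boundary $t$ is $(\sigma_t,\sigma_{t+1})$.
- The *class* consists of the colour and the labels of the two ends of $I$. There are at most 32 classes.
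- The *size* is the number of marked periods in $I$.
- The *type* is the class together with the size.
- The *split type* is the pair of types on the two halves of $I$. It determines the type on $I$. On level 0 it is simply the type, and there are at most 16 possibilities.

Let $m_I(\theta)$ be the expected number of batteries for which $I$ is active and whose pattern has split type $\theta$ on $I$.

### 4.2. Items, requests and their matching

We choose a *draft* pattern $S_j$ from the support of each battery. For each block $I$ we also choose a multiset of split types, called the *items* at $I$. Type $\theta$ occurs $\lfloor m_I(\theta)\rfloor$ or $\lceil m_I(\theta)\rceil$ times.

These choices generate *requests* at $I$ in two ways. Each battery with root $I$ requests the type of its draft on $I$. Each item at the parent of $I$ requests its own type on the half $I$.

**Proposition 4.2** (Balanced supply). *The drafts and items can be chosen in polynomial time so that, for positive integers $D_h=O((h+1)^4)$, the following hold at every block $I$ of level $h$.*

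1. *If $h\ge1$, the number of items whose pair of half sizes lies in any given rectangle is within $D_h$ of the corresponding mass under $m_I$.*
2. *For each class and each $k$, the numbers of requests and of items of that class with size at most $k$ differ by at most $D_h$.*

*If further vectors of $\ell_1$-norm at most 1 are attached to the patterns, their sum over the drafts can also be kept within $O(1)$ of its expectation in every coordinate.*

*Proof.* Sizes lie in $[0,2^{h+1})$. Each size belongs to $h+2$ dyadic subintervals of this range, and each subinterval is a disjoint union of $O(h+1)$ dyadic ones.

To choose the items at $I$, treat each fractional part of $m_I$ as a Bernoulli variable. For every colour and triple of labels, introduce a coordinate for each dyadic interval of total sizes and each dyadic rectangle of half sizes. A split type has a one in $O((h+1)^2)$ coordinates. Proposition 4.1 gives error $O((h+1)^2)$ in each coordinate, and hence $O((h+1)^4)$ on any interval or rectangle. This proves the first claim. On level 0, any rounding will do.

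To choose the drafts, introduce a coordinate for each block, class and dyadic interval of sizes. For each root of level $h$, a pattern puts weight $(h+1)^{-3}$ on the $h+2$ coordinates that describe its type there. Its vector has norm at most

$$
\sum_{h\ge0}\frac{8(h+2)}{(h+1)^3}=O(1).
$$

Append the further vectors and apply Proposition 4.1. At level $h$, the count in each coordinate has error $O((h+1)^3)$. The count on any interval of sizes therefore has error $O((h+1)^4)$.

If $I$ is active for $j$, then either $I$ is a root of $j$ or its parent is active for $j$, but not both. The two kinds of requests thus approximate two parts of $m_I$ that add up to $m_I$. The items approximate $m_I$ as well, which proves the second claim. □

Within each class at $I$, sort the requests and the items by nondecreasing size. For $i>D_h$, match request $i$ to item $i-D_h$.

**Proposition 4.3** (Shifted matching). *This matching is well defined, and in each class:*

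1. *a matched item is no larger than its request;*
2. *at most $D_h$ requests and $2D_h$ items are unmatched;*
3. *for every $k\ge0$, at most $2D_h$ requests of size greater than $k$ are unmatched or matched to an item of size at most $k$.*

*Proof.* If request $i$ has size $k$, then at least $i-D_h$ items have size at most $k$. So item $i-D_h$ exists, and the first claim holds. The total counts differ by at most $D_h$, which gives the second claim. For the third, let $R$ requests have size at most $k$. A request of the stated kind has index $i>R$ and satisfies $i-D_h\le R+D_h$. □

### 4.3. Assembly

We give each item and request a binary string on its block, working upwards from level 0.

- An item of level 0 has the state recorded in its labels.
- Any other item has the concatenation of the strings of its two requests.
- A matched request has the string of its item.
- An unmatched request of colour $\chi$ has the constant string $1-\chi$.

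Concatenating the strings of the root requests of battery $j$ gives a set $X_j\subseteq W_j$. The requests and items used in forming $X_j$ *belong to* $j$. Each belongs to at most one battery and has the colour $\chi_j$ of that battery's draft.

Call period $t$ *served* for $j$ if an item at $\{t\}$ belongs to $j$. Every other period of $W_j$ lies in the block of an unmatched request belonging to $j$.

**Observation 4.4.** *At most $n_t+16$ batteries charge in period $t$ while $t$ is served for them. Among batteries for which each of $t,t+1$ is served or outside the window, at most $u_t+16$ start and at most $v_t+16$ stop at boundary $t$.*

*Proof.* The first bound counts the items at $\{t\}$ with state 1. For the others, note that all requests and items belonging to $j$ with an end at $t$ carry the same label there. This label comes either from the draft or from the item whose block has midpoint $t$, and splitting and matching preserve it. A start of the stated kind therefore uses an item at $\{t+1\}$ with left label $(0,1)$. There are at most $u_t+16$ such items. Stops are counted at $\{t\}$ in the same way. □

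## 5. Recovering the charging times with constant switching excess

Two defects remain. Unmatched requests create extra starts and stops at the ends of large blocks, and the sets $X_j$ may have the wrong sizes. We treat these in turn, after reducing the number of batteries involved.

### 5.1. Reducing the plan

Call a battery *fractional* if its distribution has at least two patterns in its support.

**Proposition 5.1** (Local sparsity). *Without changing any $n_t,u_t,v_t$, we may assume that every interval $K$ contains the windows of at most $2|K|$ fractional batteries.*

*Proof.* Take a vertex of the polytope of plans that are supported within the given support and have the given $u_t,v_t$ for $0\le t\le T$. The loads are preserved because $n_t=\sum_{s<t}(u_s-v_s)$.

For each fractional battery, subtract the start and stop incidence vectors of two patterns in its support. These differences are linearly independent, since a dependence would allow the plan to be perturbed in both directions. For windows inside $K$, they are supported on $|K|$ start coordinates and $|K|$ stop coordinates. □

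The other batteries keep their patterns. For the rest of this section we remove them, subtract their contributions from $n_t,u_t,v_t$, and apply Section 4 to the fractional batteries.

### 5.2. Spreading the ends of unmatched requests

A block $(s,s+2^h]$ has at most $32D_h$ unmatched requests. We give each an offset $\delta$. For $h=0$ take $\delta=0$. For $h\ge1$, distribute the requests as evenly as possible over the $2^{\lceil h/2\rceil-1}$ positive odd multiples of $2^{\lfloor h/2\rfloor}$ below $2^h$.

If such a request belongs to $j$, overwrite the string of $X_j$ with $1-\chi_j$ on

$$
(s-\delta,\ s+2^h+\delta].
$$

This interval lies in $W_j$ because the block is active for $j$. Call the resulting set $X'_j$. Its *deficit* $e_j$ is the number of marked periods of $S_j$ minus the number of periods of $W_j$ in which $X'_j$ has state $\chi_j$.

**Proposition 5.2.** *For some $\Lambda\ge1$ with $\Lambda=O(\log^5(2P))$,*

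$$
u_t(X')\le u_t+O(1),\qquad v_t(X')\le v_t+O(1),\qquad n_t(X')\le n_t+\Lambda .
$$

*Moreover $e_j\ge0$, and for every interval $K$,*

$$
\sum_{j:\,W_j\subseteq K}e_j\le\Lambda|K|.\tag{3}
$$

*Proof.* Suppose $X'_j$ starts or stops at a boundary that is not an end of one of its overwritten intervals. Then neither adjacent period was overwritten, so each is served or outside $W_j$. Observation 4.4 counts all such events.

We next count the ends. For $h\ge1$, an end arising at level $h$ is an odd multiple of $2^{\lfloor h/2\rfloor}$. A given boundary therefore receives ends from at most two positive levels. On each level, it is the left end for at most one pair of block and offset, and likewise the right end. The number of ends at one boundary is thus at most

$$
64D_0+4\max_{h\ge1}\left\lceil\frac{32D_h}{2^{\lceil h/2\rceil-1}}\right\rceil=O(1).
$$

An overwritten period carries load only if $\chi_j=0$, and then $|W_j|<2P$. On each level, a period is covered by overwritten intervals from at most three blocks. With Observation 4.4 this gives

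$$
n_t(X')\le n_t+16+\sum_{2^h<2P}96D_h .
$$

Define the *loss* of a request as its size minus the size of its item, or as its whole size if it is unmatched. Losses are nonnegative by Proposition 4.3(1). Before overwriting, a battery's deficit is the sum of the losses of its requests. Overwriting can only increase the deficit, so $e_j\ge0$.

Summing Proposition 4.3(3) over $k$ and over classes bounds the total loss at a block by $64D_h\min\{2^h,P\}$. Each of its at most $32D_h$ overwritten intervals adds at most $\min\{2^{h+1},P\}$ to a deficit. An interval $K$ contains at most $|K|/2^h$ blocks of level $h$. The sum in (3) is therefore at most

$$
128|K|\sum_{h\ge0}D_h\min\{1,P/2^h\}=O(\log^5(2P))\,|K|.\qquad\square
$$

### 5.3. Repairing each deficit with one interval

Proposition 5.1 allows two fractional batteries per period on average. We can therefore afford one further interval per battery, provided that the ends are spread evenly.

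Fix $j$ with $e_j\ge1$ and put $w=|W_j|$. Call a period of $W_j$ *open* if $X'_j$ has state $1-\chi_j$ there. By the choice of colour, $e_j\le w/2$ and at least $w/2+e_j$ periods are open.

A *patch* is an interval that begins and ends with an open period and contains exactly $e_j$ open periods. Overwriting a patch with $\chi_j$ gives a set of size $|S_j|$, which is a pattern for $j$. That set has at most $P$ periods of state $\chi_j$ in $W_j$, so every patch has length at most $P$.

There are more than $w/2$ patches, with distinct left ends and distinct right ends. Each period lies in at most $e_j$ of them, so their total length is at most $e_jw$. Consequently, more than $w/4$ patches have length at most $4e_j$. We call these *short*.

**Proposition 5.3** (Patch placement). *In polynomial time one can choose a patch for every battery with positive deficit so that each boundary is an end of at most 312 patches and each period lies in $O(\Lambda\log(2P)+\log^2(2P))$ patches.*

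*Proof.* Give battery $j$ the weight $\omega_j=1+e_j/\Lambda$. By Proposition 5.1 and (3),

$$
\sum_{j:\,W_j\subseteq K}\omega_j\le3|K|\quad\text{for every interval }K.\tag{4}
$$

We first give each battery a distribution over its short patches, in order of nondecreasing window length. The *pressure* at a boundary is $\sum_i\omega_i\Pr(\text{patch }i\text{ has an end there})$, summed over the batteries treated so far.

Consider the next battery $j$, with $|W_j|=w$. Earlier windows that share a boundary with $W_j$ all lie in one interval of length $3w$. By (4), the total pressure on the boundaries of $W_j$ is at most $18w$. Fewer than $w/16$ of these boundaries have pressure above 288, and they are ends of fewer than $w/8$ patches. More than $w/8$ short patches avoid them, and we take the uniform distribution on those.

This raises the pressure at any boundary by at most $16\omega_j/w\le16$, since $\omega_j\le1+w/2\le w$. The pressure therefore never exceeds 304. As $\omega_j\ge1$, the expected number of ends at a boundary is also at most 304.

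Now fix a period $t$. A short patch that covers $t$ and has left end $t-x$ has length at least $x$. Its battery thus has weight at least $x/(4\Lambda)$. The expected number of patches covering $t$ is at most

$$
\sum_{x=1}^{P}304\cdot\frac{4\Lambda}{x}=O(\Lambda\log(2P)).
$$

Finally, let $b=1+\lfloor\log_2P\rfloor$. Partition each patch into at most $2b$ blocks, all of level less than $b$. Give the patch a vector with entry 1 at each of its ends and entry $1/b$ at each of these blocks. Apply Proposition 4.1 with $s=4$. The number of ends at a boundary changes by at most 8. The number of uses of a block changes by at most $8b$, so the coverage of a period changes by at most $8b^2$. □

*Proof of Theorem 3.1.* Overwrite the chosen patches and restore the batteries removed in Section 5.1. Every battery now has a pattern. A patch creates starts and stops only at its ends, and adds load only inside itself. Propositions 5.2 and 5.3 give the stated bounds. There are polynomially many blocks, items and patches, so the running time is polynomial. □

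## 6. Recovering the port limit and the optimal cost

To prove Theorem 3.2, we repair the sets $X_j$ of Section 4 with a network flow. The main task is to show that this flow needs only a few changes in each period.

We first make all requirements exact. Append $T$ periods with price zero and port limit $\max\{N_T,B\}$. If $p_j<\bar p_j$, require exactly $\bar p_j$ periods by the deadline $T+\bar p_j-p_j$. Extend each of its patterns $S$ by the first $\bar p_j-|S|$ new periods. Conversely, every pattern of the new instance restricts to a pattern of the old one. We may thus assume that $p_j=\bar p_j$ for all $j$ and, after further padding, that $T$ is a power of two.

Apply Section 4 with every colour equal to 1. Then $|X_j|\le p_j$, and

$$
u_t(X)-u_t,\quad v_t(X)-v_t,\quad |n_t(X)-n_t|\ \le\ O(\log^5T).\tag{5}
$$

The upper bounds follow from Observation 4.4, since a period lies in the blocks of at most $\sum_h32D_h$ unmatched requests. For the lower bound on the load, take an item at $\{t\}$ that belongs to no battery. Following the matchings upwards leads to an unmatched item at a block containing $t$. This map is injective, and there are at most $\sum_h64D_h$ such unmatched items.

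### 6.1. Additional conditions on the drafts

Let $V_\lambda$ consist of the $\lambda$ cheapest periods, with ties broken in a fixed way. Call

$$
V=V_\lambda\cap[\tau,T],\qquad 0\le\lambda\le T,\quad1\le\tau\le T+1,
$$

a *test set*. Write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For a list of numbers define

$$
\kappa(x_1,\dots,x_m):=\min\Big\{\sum_i(x_i)_+,\sum_i(x_i)_-\Big\}
=\sum_i(x_i)_\pm-\Big(\sum_ix_i\Big)_\pm .\tag{6}
$$

The last equality holds with either sign.

Fix a test set $V$. For a pattern $S$ of battery $j$, put $x_I=|S\cap I|-|V\cap I|$ and $k_j=|V\cap W_j|$. Let $\kappa_j(S)$ be $\kappa$ of the numbers $x_I$ over the roots of $j$. For an active block $I$ of positive level, let $\kappa_I(S)$ be $\kappa$ of the numbers for its two halves. By (6), these quantities telescope:

$$
\kappa_j(S)+\sum_I\kappa_I(S)=|S\setminus V|-(p_j-k_j)_+=\min\{p_j,k_j\}-|S\cap V|.\tag{7}
$$

**Proposition 6.1.** *The drafts in Proposition 4.2 can be chosen so that, for every test set and every integer $1\le\zeta\le T$,*

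$$
\sum_j\min\{\kappa_j(S_j),\zeta\}\le\sum_j\mathbb E\kappa_j+O(\log^7T)\,\zeta .
$$

*Proof.* If $\tau$ is after the deadline of $j$, then $\kappa_j=0$. Otherwise $\tau$ lies in a unique root $J$ of $j$. Put

$$
f=\sum_{I\ne J}(x_I)_+,\qquad g=\sum_{I\ne J}(x_I)_-,\qquad k=|V\cap J|,\qquad x=|S\cap J|-k,
$$

where the sums run over the roots of $j$. Then

$$
\kappa_j(S)=\min\{f,g\}+\min\{x_+,(g-f)_+\}+\min\{x_-,(f-g)_+\}.\tag{8}
$$

The set $V$ misses the roots before $J$ and agrees with $V_\lambda$ on the roots after $J$. Given $J$, the numbers $f$ and $g$ therefore depend only on $\lambda$, with $f$ nonincreasing and $g$ nondecreasing. Regard the three terms of (8) as functions of $(k,\lambda)\in\{0,\dots,T\}^2$. For each term and each $s\ge1$, the set on which that term is at least $s$ is a rectangle.

For $r\in\{1,2,4,\dots,T\}$, define $F_{J,r}$ by truncating each term at $r$, adding the three and dividing by $r$. This function is a nonnegative combination of rectangle indicators with total weight at most 3. It is therefore a combination of dyadic rectangle indicators with total weight $O(\log^2T)$.

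Record these weights in coordinates indexed by the root $J$, the scale $r$ and the dyadic rectangle. Each pattern receives a vector of norm $O(\log^4T)$. After rescaling, the last assertion of Proposition 4.2 gives error $O(\log^4T)$ in every coordinate.

A point $(k,\lambda)$ lies in $O(\log^2T)$ dyadic rectangles, and $\tau$ lies in $O(\log T)$ blocks. For a given test set and scale, the sum of the values $F_{J,r}$ over the drafts is thus within $O(\log^7T)$ of its expectation. Choose $r\in[\zeta,2\zeta)$ and use $\min\{\kappa_j,\zeta\}\le rF_{J,r}\le\kappa_j$. □

### 6.2. A cut inequality

For a vector indexed by periods, write $n(U)=\sum_{t\in U}n_t$.

**Proposition 6.2.** *There is an integer $\Gamma=O(\log^7T)$ such that, for every test set $V$ and every set of periods $Z$,*

$$
\sum_j\min\big\{p_j,\ |W_j\cap(V\setminus Z)|+|X_j\cap Z|\big\}\ \ge\ n(V\cup Z)-\Gamma|Z|.\tag{9}
$$

*Proof.* Consider a string on an interval $I$, together with a nominal size $q$. Put $k=|V\cap I|$ and $\zeta_I=|Z\cap I|$. Let $z^+$ count its ones in $Z\setminus V$, and let $z^-$ count its zeros in $Z\cap V$. Define

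$$
\varphi=\max\{z^+-(q-k)_+,\ z^--(q-k)_-\}.
$$

Then $0\le\varphi\le\zeta_I$, and

$$
\min\{q,\ k+z^+-z^-\}=\min\{q,k\}+z^+-\varphi.\tag{10}
$$

We evaluate $\varphi$ on every request and item, using its string and its size. We write $\varphi_j$ for the value on $X_j$, with interval $W_j$ and size $p_j$. On items of level 0 the size is the actual number of ones, and so $\varphi=0$.

*Concatenation.* Suppose that strings are concatenated into a string on $I$ and their sizes are added. Identity (6), used with both signs, and the bound $\varphi\le\zeta_I$ give

$$
\varphi\le\sum_i\varphi_i+\min\{\kappa(q_1-k_1,\dots,q_m-k_m),\zeta_I\}.\tag{11}
$$

For two halves and $s\ge1$, the condition $\kappa\ge s$ describes two disjoint rectangles of half sizes. Apply Proposition 4.2(1) for $s=1,\dots,\zeta_I$. The last term of (11), summed over the items at $I$, is then at most

$$
\sum_{j:\,I\text{ active for }j}\mathbb E\kappa_I+2D_h\zeta_I .
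$$

*Matching.* A matched request and its item have the same string. For a fixed string, $\varphi$ is 1-Lipschitz in $q$. It is constant for $q\le k-\zeta_I$ and constant for $q\ge k+\zeta_I$. By Proposition 4.3(3), each of the $2\zeta_I$ unit steps in between is crossed by at most $64D_h$ matched pairs. Each unmatched request contributes at most $\zeta_I$. Hence

$$
\sum_{\text{requests at }I}\varphi\ \le\sum_{\text{items at }I}\varphi+160D_h\zeta_I .
$$

*Summation.* Add these bounds over all blocks. The requests generated by items cancel, leaving only the root requests on the left. The error terms total $O(\log^5T)|Z|$, because the $\zeta_I$ on each level sum to $|Z|$. Apply (11) once more to join the roots of each battery. Proposition 6.1 and the expectation of (7) then give

$$
\sum_j\varphi_j\le\sum_j\min\{p_j,k_j\}-n(V)+O(\log^7T)|Z|.
$$

By (10), the left side of (9) equals

$$
\sum_j\min\{p_j,k_j\}+\sum_{t\in Z\setminus V}n_t(X)-\sum_j\varphi_j .
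$$

The load bound in (5) completes the proof. □

### 6.3. The repair flow

*Proof of Theorem 3.2.* Enlarge $\Gamma$ so that it also bounds the errors in (5), and put $l_t=\max\{0,\lfloor n_t\rfloor-\Gamma\}$. Build a network with a node for each battery and two nodes $t,t'$ for each period. Its arcs are:

- from the source to $j$, with capacity $p_j$;
- from $j$ to $t$ for $t\in X_j$, and from $j$ to $t'$ for $t\in W_j\setminus X_j$, each with capacity 1;
- from $t'$ to $t$, with capacity $\Gamma$;
- from $t$ to the sink, with capacity $M_t$.

We proceed in stages $\lambda=0,\dots,T$. In stage $\lambda$, set $M_t=N_t$ for $t\in V_\lambda$ and $M_t=l_t$ otherwise. We claim that the maximum flow in this stage is at least

$$
n(V_\lambda)+\sum_{t\notin V_\lambda}l_t.\tag{12}
$$

Let $A$ be the set of batteries on the source side of a cut. Let $\alpha_t$ count those with $t\in W_j$, and let $\beta_t\le\alpha_t$ count those with $t\in X_j$. The smallest such cut has capacity

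$$
\sum_{j\notin A}p_j+\sum_t\min\{M_t,\alpha_t,\beta_t+\Gamma\}.\tag{13}
$$

All windows begin in period 1, so $\alpha_t$ is nonincreasing. Since $N_t$ is nondecreasing, the periods with $\alpha_t<N_t$ form a possibly empty interval $[\tau,T]$. Thus $V=V_\lambda\cap[\tau,T]$ is a test set. Put

$$
Z=\{t\in V_\lambda:\beta_t+\Gamma<\min\{N_t,\alpha_t\}\}\ \cup\ \{t\notin V_\lambda:\min\{\alpha_t,\beta_t+\Gamma\}<l_t\}.
$$

The terms of the second sum in (13) are as follows.

| Periods | Term |
|---|---|
| $V\setminus Z$ | $\alpha_t$ |
| $Z\cap V_\lambda$ | $\beta_t+\Gamma$ |
| $V_\lambda\setminus(V\cup Z)$ | $N_t$, which is at least $n_t$ |
| $Z\setminus V_\lambda$ | at least $\beta_t$ |
| all others | $l_t$ |

Proposition 6.2 gives

$$
\sum_{j\notin A}p_j+\alpha(V\setminus Z)+\beta(Z)\ge n(V\cup Z)-\Gamma|Z|.
$$

For $t\in Z\setminus V_\lambda$ we have $l_t>0$, and hence $n_t-\Gamma\ge l_t$. Substituting into (13) proves (12).

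Compute an integral maximum flow in each stage by augmenting the previous flow along simple paths. No augmentation reduces the flow on an arc into the sink. By (12), stage 0 saturates all the capacities $l_t$, and stage $\lambda$ sends at least $n(V_\lambda)$ through the periods in $V_\lambda$. The last stage sends $\sum_tn_t=\sum_jp_j$ units. It therefore defines a schedule $Y$ with

$$
l_t\le n_t(Y)\le N_t,\qquad\sum_{t\in V_\lambda}n_t(Y)\ge n(V_\lambda)\quad\text{for all }\lambda,
$$

with equality for $\lambda=T$. Summation by parts in price order gives $\sum_tc_tn_t(Y)\le\sum_tc_tn_t$.

In period $t$, at most $\Gamma$ batteries charge in $Y$ but not in $X$. At most $n_t(X)+\Gamma-l_t\le3\Gamma+1$ charge in $X$ but not in $Y$. The numbers of starts and stops at each boundary thus change by $O(\Gamma)$. Together with (5), this proves the theorem. □

## 7. Sensitivity to the crew and port limits

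If the instance has some slack, the excess can be absorbed in advance. Let the limits $N$ and $\gamma$ be constant and positive. Let $z_\eta$ be the value of (1) when both are multiplied by $1-\eta$, so that $z_0$ is a lower bound on the optimal cost.

**Corollary 7.1** (Schedules without violations). *Suppose that $z_\eta$ is finite for some $\eta>0$ and that*

$$
\varepsilon:=\eta^{-1}\max\{C/\gamma,\ \Delta/N\}\le1 .
$$

*Then a schedule satisfying all constraints of Problem Statement 1 can be found in polynomial time, with cost at most*

$$
z_0+\varepsilon(z_\eta-z_0)+\Delta\sum_tc_t .
$$

*Proof.* Mix optimal plans for $z_0$ and $z_\eta$ with weights $1-\varepsilon$ and $\varepsilon$. The mixture has $n_t\le N-\Delta$, and $u_t,v_t\le\gamma-C$ at the constrained boundaries. Apply Theorem 3.1. □

For the D-CSP, the same argument with Theorem 3.2 needs slack only in $\gamma$. It gives $\varepsilon=O(\log^7(2T)/(\eta\gamma))$ and removes the last term from the cost.

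## 8. Conclusion and limitations

The crew limit makes fleet charging $\mathcal{NP}$-hard. With polylogarithmically many spare ports, a constant number of additional switchings per period removes this difficulty. The constant stays the same as the fleet grows, the horizon lengthens, the time grid is refined, or each battery receives its own window. For the original D-CSP, a polylogarithmic switching excess suffices with no spare ports and no extra cost.

These are worst-case asymptotic results. The constants are large, we have run no experiments, and the bounds do not improve the gaps reported for 24-period instances. We have not shown that constant switching excess can be combined with exact ports and exact cost. That question remains open, as does the smallest achievable constant.

## Appendix 1

*Proof of Proposition 4.1.* Use one variable for each outcome of positive probability, initially equal to that probability. Call a variable floating if it lies in $(0,1)$, and suppose that $f>0$ variables float.

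Retain a coordinate if the absolute values of its entries over the floating variables sum to more than $2s$. Fewer than $f/2$ coordinates are retained. A distribution with a floating variable has at least two, so there are at most $f/2$ such distributions. Keeping their totals and the retained coordinates fixed therefore imposes fewer than $f$ equations.

Move to a vertex of the resulting polytope in $[0,1]^f$. At least one more variable becomes integral. Fix it and repeat. Once a coordinate is no longer retained, it is never retained again, and its value changes by at most $2s$ from then on. □

*Proof of Proposition 3.3.* Membership in $\mathcal{NP}$ is clear. Yu et al. (2004) proved the following problem $\mathcal{NP}$-complete. Given integers $a_1,\dots,a_m,e$ with $\sum_ia_i+m(m+1)=me$, decide whether there are permutations $\pi,\rho$ of $\{1,\dots,m\}$ with $a_i+\pi(i)+\rho(i)=e$ for all $i$.

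Adding one integer to $e$ and to every $a_i$, we may assume that $e=2m+1$. Then $\sum_ia_i=m^2$. We may also assume that $1\le a_i\le2m-1$, since otherwise the answer is no.

Take $T=2m+1$ and $\gamma=1$. For each $i\le m$, create a *head* and a *tail* battery with requirement $i$, and a *middle* battery with requirement $a_i$. Given a solution, put head $\pi(i)$, middle $i$ and tail $\rho(i)$ consecutively on port $i$. Each inner boundary then has one switching, and the schedule is feasible in both instances below. It remains to prove the converse.

(a) Take $N=m$. Give the heads deadline $m$, the middles deadline $2m$ and the tails deadline $T$. The total requirement is $NT$, so all ports are always busy and no battery is overcharged. At most $N+(T-1)=3m$ starts are possible, so each battery charges without interruption.

Only tails can charge in period $T$, so all of them do. They therefore use the starts at boundaries $m+1,\dots,2m$. The heads stop at distinct boundaries in $\{1,\dots,m\}$, and head $i$ cannot stop before boundary $i$. Hence head $i$ stops at $i$, and the heads fill period 1. The middles must thus start at distinct boundaries $\pi(i)\in\{1,\dots,m\}$ and stop at distinct boundaries $T-\rho(i)\in\{m+1,\dots,2m\}$. This gives a solution.

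(b) Give head $i$ the window $(0,i]$, tail $i$ the window $(T-i,T]$, and every middle the window $(1,T-1]$. The heads use the stops at boundaries $1,\dots,m$, and the tails use the starts at boundaries $m+1,\dots,2m$. Only $m$ starts and $m$ stops remain for the $m$ middles. They again determine $\pi$ and $\rho$. □
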